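# Task-Independent Memory Bounds for Time-constrained Robot Navigation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory a robot needs to satisfy a Metric Interval Temporal Logic (MITL) task under bounded inputs and adversarial disturbances. The robot has $n$ degrees of freedom and second-order, possibly non-affine, Lipschitz dynamics. In every direction, its range of accelerations is assumed to be at least as wide as that of the disturbance.

Suppose that some controller, with a clock and unlimited memory, keeps the state bounded and satisfies the task with a positive margin from a given initial state. We prove that a time-invariant sampled controller with **$2n$ memory states** does so too, with an arbitrarily small loss in the margin and in the disturbance bound. Its sampling period and sensor resolution depend on the task, but its number of states does not.

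The bound is optimal up to one bit: for every $n\ge2$, we give a double integrator with a polytopic input set and a task that requires $n$ states. Static sampled feedback suffices if $n\ge2$, the input enters additively, and the input set is the Minkowski sum of a convex set and the disturbance ball.

## 1 Introduction

A robot performing a timed task may pass through the same place many times and have to act differently on each visit. Controllers for *temporal logic specifications* therefore carry memory, usually an automaton state and some clocks. This paper asks how much of that memory is necessary.

The question comes from Nikou and Dimarogonas [1]. Their Problem 1 asks for a feedback $u=\kappa(\chi,v)$, depending only on position and velocity, under which a disturbed non-affine robot satisfies an MITL formula [2]. Their solution is a sequence of tube-based predictive controllers scheduled along an accepting run. It stores both a nominal trajectory and its place in the run. Whether a feedback of the requested form exists is not settled there.

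Abstraction methods that are complete up to a robustness margin have been developed for linear temporal logic [3, 4], and their controllers keep the state of a specification automaton. The timed framework of [5] combines an automaton with time-varying laws. Memoryless controllers are known for special objectives such as reach-and-stay [6]. In games on finite graphs, the necessary memory grows with the winning condition [7], and exact MITL synthesis is undecidable [8]. We know of no earlier memory bound for robots with bounded inputs that is independent of the formula and matches arbitrary controllers.

The idea of keeping information in a continuous state is old. It underlies signalling in control [9], the simulation of automata by flows [10], and the lifting of self-intersecting paths [11]. It suggests assigning a separate thin tube to each stage of a task. However, a robot working at its actuator limits cannot in general stay in a thin tube. While it pushes in one direction, the disturbance moves it in the others.

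We show that the one remaining direction is enough. At negligible cost, the robot can stay near a *hypersurface* of its $2n$-dimensional phase space. The choice of hypersurface records the stage of the task, and the position along it records time. At most $2n$ generic hypersurfaces meet at a point, so the controller only has to remember which of these it is following.

There are three contributions. The positive results concern tasks achievable with a positive margin and a bounded state, and allow arbitrarily small losses in the margin and the disturbance bound.

- If the acceleration range is at least as wide as the disturbance range in every direction, then $2n$ memory states and no clock suffice for every MITL task (Theorem 1). A planar robot needs at most two bits.
- If $n\ge2$, the input is additive, and the disturbance ball is a Minkowski summand of the convex input set, then static sampled feedback suffices (Theorem 2).
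- For every $n\ge2$, there is a double integrator with a polytopic input set for which $n$ states can be necessary (Theorem 3).

The worst-case number of bits is thus $\lceil\log_2n\rceil$ or $\lceil\log_2n\rceil+1$. We do not determine the exact number of states.

Section 2 collects preliminary tools and Section 3 formulates the problem. Section 4 proves the upper bounds, Section 5 gives the example for the lower bound, and Section 6 concludes.

## 2 Notation and Preliminaries

Norms are Euclidean, $\mathcal B_r$ is the closed ball of radius $r$ about the origin, $\mathfrak e_i$ is the $i$-th basis vector, and $\oplus$ is Minkowski addition. States are written $z=(\chi,v)\in\mathbb R^{2n}$. Constants in $O(\cdot)$ may depend on the problem data, but never on time or on the disturbance signal.

We use the robust semantics of MITL [12]. An atomic proposition is a 1-Lipschitz function $\sigma$ of the state, such as the signed distance to a region. For $I=[a,b]$ or $I=[a,\infty)$,

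$$\varrho(\sigma,z,t)=\sigma(z(t)),\qquad \varrho(\neg\varphi)=-\varrho(\varphi),\qquad \varrho(\varphi\wedge\psi)=\min\{\varrho(\varphi),\varrho(\psi)\},$$

$$\varrho(\varphi\,\mathsf U_I\,\psi,z,t)=\sup_{t'\in t+I}\min\Big\{\varrho(\psi,z,t'),\ \inf_{s\in[t,t']}\varrho(\varphi,z,s)\Big\}.$$

The operators $\Diamond_I$ and $\square_I$ take the supremum and infimum over $t+I$. The *margin* of a trajectory is $\varrho(\varphi,z,0)$. A positive margin implies satisfaction.

For a sequence of states $w=(w_j)_{j\ge0}$ and $h>0$, define $\varrho_h(\varphi,w,j)$ by the same recursion. Here $I$ is replaced by the set $I_h$ of integers from $\lfloor a/h\rfloor$ to $\lfloor b/h\rfloor$, with no upper limit if $I$ is unbounded. The following estimate is in the spirit of [12].

**Lemma 1.** *Fix $\varphi$ and $C$. Let $z$ be $C$-Lipschitz, let $t_0=0$, and suppose that for all $j$*

$$|t_{j+1}-t_j-h|\le Ch^2,\qquad \|z(t_j)-w_j\|\le C\sqrt h .$$

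*Then $|\varrho(\varphi,z,0)-\varrho_h(\varphi,w,0)|=O(\sqrt h)$ as $h\to0$. Moreover, for sequences over a fixed finite set of states, each condition $\varrho_h(\varphi,w,0)\ge c$ is $\omega$-regular.*

*Proof.* A time shift by $s$ changes $z$ by at most $Cs$ uniformly, so every $\varrho(\psi,z,\cdot)$ is $C$-Lipschitz. We compare $\varrho(\psi,z,t_j)$ with $\varrho_h(\psi,w,j)$, uniformly in $j$, by induction on $\psi$. Atoms and Boolean operations are immediate.

For until, the expression under the supremum is $C$-Lipschitz in $t'$. The sets $t_j+I$ and $\{t_{j+i}:i\in I_h\}$ are at Hausdorff distance $O(h)$. Restricting the inner infimum to the times $t_i$ costs another $O(h)$. The induction hypothesis now applies.

Over a finite alphabet only finitely many values occur. By induction, the conditions $\varrho_h\ge c$ and $\varrho_h>c$ are therefore expressible in linear temporal logic, and so are $\omega$-regular. ∎

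**Proposition 1** (Büchi and Landweber [13]). *Suppose that two players alternately choose letters from finite alphabets and the winning condition is $\omega$-regular. A player who has a winning strategy has one implemented by a finite automaton. In particular, a nonempty $\omega$-regular language contains an ultimately periodic word.*

For an error vector $\zeta=(y,\omega)$, put

$$e(\zeta)=y+\omega,\qquad W(\zeta)=\|y\|^2+\|e(\zeta)\|^2 .$$

Up to a factor, $W$ is the backstepping function of [1].

**Lemma 2.** *Fix $\varepsilon,C>0$ and let $0<h\le1/2$. Suppose that $W(\zeta)\le\varepsilon^2/4$ and that $\zeta^+=(y^+,\omega^+)$ satisfies, with $e=e(\zeta)$,*

$$\|y^+-y-h\omega\|\le Ch^2,\qquad \|\omega^+-\omega\|\le Ch,\qquad e\cdot(\omega^+-\omega)\le-\varepsilon h\|e\|+Ch^2 .$$

*Then $W(\zeta^+)\le(1-2h)W(\zeta)+C'h^2$, where $C'$ depends only on $\varepsilon$ and $C$.*

*Proof.* Expanding with $\omega=e-y$ gives

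$$W(\zeta^+)\le W(\zeta)+2h\big(\|e\|^2-\|y\|^2-\varepsilon\|e\|\big)+O(h^2).$$

Since $\|e\|\le\varepsilon/2$, we have $\|e\|^2-\varepsilon\|e\|\le-\|e\|^2$. ∎

The next lemma turns a bound on overlaps into a bound on memory.

**Lemma 3.** *Let $\Sigma_1,\dots,\Sigma_N\subset\mathbb R^{2n}$ be compact, with no point lying in more than $m$ of them. There are $\beta>0$, a map $\mathrm{enc}$ with values in $\{1,\dots,m\}$, and a map $\mathrm{dec}$ such that*

$$\mathrm{dec}\big(z',\mathrm{enc}(\mu,z)\big)=\mu\quad\text{whenever}\quad \operatorname{dist}(z,\Sigma_\mu)\le\beta\ \text{ and }\ \|z'-z\|\le\beta .$$

*Proof.* Define the rank of $z$ in $\Sigma_\mu$ as the number of indices $\nu\le\mu$ with $z\in\Sigma_\nu$. A point has different ranks in the different sets that contain it. The set $\Sigma_\mu^\ell$ of points of $\Sigma_\mu$ of rank at least $\ell$ is compact, and $\Sigma_\mu^{m+1}=\emptyset$.

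We construct open sets $G_{\mu,\ell}$ for $\ell=m,\dots,1$. Suppose that the sets $G_{\mu,\ell'}$ with $\ell'>\ell$ cover $\Sigma_\mu^{\ell+1}$. The compact sets

$$\Sigma_\mu^\ell\setminus\bigcup_{\ell'>\ell}G_{\mu,\ell'},\qquad \mu=1,\dots,N,$$

contain only points of rank exactly $\ell$, so they are pairwise disjoint. Let $G_{\mu,\ell}$ be pairwise disjoint open neighborhoods of them.

By compactness, there is $\beta>0$ such that the ball of radius $3\beta$ about any point of $\Sigma_\mu$ lies in some $G_{\mu,\ell}$. Let $\mathrm{enc}(\mu,z)$ be such an $\ell$ for a point of $\Sigma_\mu$ nearest to $z$. Let $\mathrm{dec}(z',\ell)$ be the unique $\mu$ with $z'\in G_{\mu,\ell}$, and define it arbitrarily if there is none. ∎

## 3 Problem Formulation

### 3.1 System Model

The robot obeys

$$\dot\chi=v,\qquad \dot v=f(z,u)+d,\qquad z(0)=z_0,\qquad u\in\mathcal U, \tag{1}$$

where $\mathcal U$ is compact and $d$ is measurable. We fix a compact set $\mathcal X\subset\mathbb R^{2n}$ and a disturbance level $d^*>0$.

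**Assumption 1.** The function $f$ is continuous, bounded, and $L$-Lipschitz in $z$ uniformly in $u$, with $L>0$.

**Assumption 2.** For every $z\in\mathcal X$ and every unit vector $p$,

$$\max_{u\in\mathcal U}p\cdot f(z,u)-\min_{u\in\mathcal U}p\cdot f(z,u)\ge2d^* .$$

**Remark 1.** Only a neighborhood of $\mathcal X$ matters, so a cutoff reduces locally Lipschitz dynamics to Assumption 1. In [1], the symmetric part of $\partial f/\partial u$ is bounded below by $\underline J>0$. Under that condition, Assumption 2 holds whenever $\mathcal U$ contains a ball of radius $d^*/\underline J$, by integration along its diameter in direction $p$.

### 3.2 Objectives

**Definition 1.** A *general controller* has a sampling period. At each sampling instant it selects, as an arbitrary function of the entire past, a law $u=\kappa(t,z)\in\mathcal U$ for the coming period. This law is measurable in $t$ and continuous in $z$.

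This class includes automaton-based schemes and predictive controllers with ancillary feedback.

**Definition 2.** An *$m$-state controller* consists of a period $\Delta>0$, an initial label $\ell_0$, and a map

$$K:\mathbb R^{2n}\times\{1,\dots,m\}\to\mathcal U\times\{1,\dots,m\}.$$

At time $k\Delta$ it receives a measurement $\hat z_k$ with $\|\hat z_k-z(k\Delta)\|\le\Delta^2$. It computes $(u_k,\ell_{k+1})=K(\hat z_k,\ell_k)$ and holds $u_k$ for one period.

Such a controller cannot read the time, earlier measurements, or earlier inputs. For $m=1$ it is a static feedback $u=\kappa(\chi,v)$ in sample-and-hold form.

A controller *achieves margin $\delta$ at level $\bar d$* if every closed-loop trajectory with $\|d\|\le\bar d$ has margin at least $\delta$. For $m$-state controllers this includes all admissible measurement errors.

### 3.3 Problem Statement

**Problem 1.** Suppose that, at level $d^*$, a general controller keeps the state in $\mathcal X$ and achieves margin $\delta>0$ for an MITL formula $\varphi$. Let $0\le\bar d<d^*$ and $0<\bar\delta<\delta$. How many states does a controller need to achieve margin $\bar\delta$ at level $\bar d$?

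Workspace and velocity constraints can be included in $\varphi$.

## 4 Main Results

The construction has three steps.

1. A static law keeps the robot near a hypersurface on which elapsed time can be read from the velocity (Section 4.1).
2. The general controller is replaced by a finite automaton that the robot can follow by regulating one direction at a time (Section 4.2).
3. The automaton state is stored in the choice of hypersurface (Section 4.3).

Section 4.4 treats static feedback. Throughout, the data of Problem 1 are fixed, Assumptions 1 and 2 hold, and

$$\varepsilon=\frac{d^*-\bar d}{5},\qquad \varepsilon_0=\min\{1,\varepsilon/L\},\qquad A=\sup\|f\|+d^*,\qquad H(z,p)=\max_{u\in\mathcal U}p\cdot f(z,u).$$

### 4.1 Feedback Control Design

We first follow a curve without a clock by aiming at a nearest point, as in [14, 15]. A small bias toward later points prevents stalling where the velocity vanishes.

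Let $r$ be a $C^1$ curve on $[0,\infty)$, in any dimension, with $A$-Lipschitz derivative. Put $\Gamma(s)=(r(s),\dot r(s))$ and

$$V(y)=\inf_{s\ge0}\Big[W(\Gamma(s)-y)+\sqrt\Delta\,\exp(-s)\Big]. \tag{2}$$

For each $\hat y$, choose $s(\hat y)$ attaining the infimum up to $\Delta^2$. Let $\pi(\hat y)$ be the unit vector in the direction of $e(\Gamma(s(\hat y))-\hat y)$, chosen arbitrarily if this vector is zero.

**Lemma 4.** *Let $y=(\xi,\dot\xi)$ be a motion on an interval starting at $0$, with $\|\ddot\xi\|\le A$ and $\|y(0)-\Gamma(s_0)\|\le2\sqrt\Delta$. Let it be measured at the times $k\Delta$ with error at most $\Delta^2$. Suppose that, whenever the measurement $\hat y$ is within $\varepsilon_0$ of $\Gamma(s(\hat y))$,*

$$\pi(\hat y)\cdot\big(\ddot\xi(k\Delta+t)-\ddot r(s(\hat y)+t)\big)\ge\varepsilon \tag{3}$$

*for almost all $t$ in that period. If $\Delta$ is small, then for every time $t$ there is $s$ with*

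$$\|y(t)-\Gamma(s)\|=O(\Delta^{1/4}),\qquad \exp(-s)\le\exp(-s_0-t)+O(\sqrt\Delta). \tag{4}$$

*Proof.* Put $V_k=V(y(k\Delta))$. Then $V_0\le\sqrt\Delta\exp(-s_0)+O(\Delta)$.

Suppose $V_k\le2\sqrt\Delta$, and let $s=s(\hat y)$. The measurement error changes the bracket in (2) by $O(\Delta^2)$ wherever that bracket is at most $1$. Hence $s$ attains $V_k$ up to $O(\Delta^2)$, and $\|\hat y-\Gamma(s)\|=O(\Delta^{1/4})\le\varepsilon_0$.

By (3), Lemma 2 applies with step $\Delta$ to the errors $\Gamma(s)-y(k\Delta)$ and $\Gamma(s+\Delta)-y((k+1)\Delta)$. Using $s+\Delta$ in (2) gives

$$V_{k+1}\le(1-\Delta)V_k+O(\Delta^2).$$

By induction, $V_k\le\sqrt\Delta\exp(-s_0-k\Delta)+O(\Delta)\le2\sqrt\Delta$ for all $k$. Both terms in (2) are nonnegative, so (4) follows at sampling instants. Between instants, advance $s$ at unit rate; the error changes by $O(\Delta)$. ∎

For a unit vector $p$ and $c\ne0$, define

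$$E_{p,c}(z)=p\cdot\chi-\frac{(p\cdot v)^2}{2c},\qquad T_{p,c}(z)=\frac{p\cdot v}{c}.$$

If $p\cdot\dot v=c$, then $E_{p,c}$ is constant and $T_{p,c}$ advances at unit rate, whatever happens in the other directions. We call a level set of $E_{p,c}$ a *sheet*.

**Lemma 5.** *Fix $w\in\mathcal X$, a unit vector $p$, an offset $b\in\mathbb R$, a tolerance $\gamma>0$, and $c\ne0$ with*

$$H(w,p)-d^*+2\varepsilon\le c\le H(w,p)-d^*+3\varepsilon. \tag{5}$$

*For every sufficiently small $\Delta$ there is a static sampled law with the following property at level $\bar d$. If it is switched on at a sampling instant $t_0$ with $|E_{p,c}(\hat z)-b|\le\sqrt\Delta$, then*

$$|E_{p,c}(z(t))-b|\le\gamma,\qquad |T_{p,c}(z(t))-T_{p,c}(z(t_0))-(t-t_0)|\le\gamma, \tag{6}$$

*as long as $t\le t_0+1$ and the state stays within $\varepsilon_0$ of $w$.*

*Proof.* Let $u^+$ maximize and $u^-$ minimize $p\cdot f(w,u)$. Within $\varepsilon_0$ of $w$,

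$$p\cdot(f(z,u^+)+d)\ge H(w,p)-\varepsilon-\bar d\ge c+\varepsilon,$$

and, by Assumption 2,

$$p\cdot(f(z,u^-)+d)\le H(w,p)-2d^*+\varepsilon+\bar d\le c-\varepsilon .$$

Apply Lemma 4 to the scalar motion $\xi=p\cdot\chi$ and the curve $r(s)=b+c(s-S)^2/2$, where $S$ bounds $|T_{p,c}|$ within $\varepsilon_0$ of $w$. Take $s_0=S+T_{p,c}(z(t_0))$, and use $u^\pm$ when $\pi=\pm1$. For small $\Delta$, (4) gives the first inequality in (6) and

$$T_{p,c}(z(t))-T_{p,c}(z(t_0))\ge t-t_0-\gamma .$$

Suppose that the matching upper bound fails along a sequence $\Delta\to0$. By Arzelà–Ascoli, a subsequence of the motions converges to a Lipschitz pair $(\xi,\nu)$ with $\dot\xi=\nu$ and $\xi-\nu^2/(2c)=b$. Differentiation gives $\dot\nu=c$ almost everywhere on $\{\nu\ne0\}$, while $\dot\nu=0$ almost everywhere on $\{\nu=0\}$. Thus $\nu/c$ increases at rate at most one, a contradiction. ∎

### 4.2 Discrete System Abstraction

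Put $\alpha=\varepsilon/(3A)$. Choose a finite set $\mathcal P$ of unit vectors such that every unit vector has $n$ linearly independent members of $\mathcal P$ within distance $\alpha$.

The following is a finite-state version of the *guide* of Krasovskii and Subbotin [14].

**Lemma 6.** *There is a constant $C$ such that, for every small $h$, there is a finite automaton with input alphabet $\mathcal P$, transitions $q\mapsto q\ast p$, initial state $q_0$, and outputs $w(q)\in\mathcal X$, with the following property. For every input word $p_0p_1\cdots$, the outputs $w_j=(\chi_j,v_j)$ satisfy $w_0=z_0$ and*

$$\|\chi_{j+1}-\chi_j-hv_j\|\le Ch^2,\qquad \|v_{j+1}-v_j\|\le Ah+Ch^2, \tag{7}$$

$$p_j\cdot(v_{j+1}-v_j)\le h\big(H(w_j,p_j)-d^*\big)+Ch^2, \tag{8}$$

$$\varrho_h(\varphi,w,0)\ge\delta-C\sqrt h . \tag{9}$$

*Proof.* Choose a finite $h^2$-net in $\mathcal X$ containing $z_0$. Run the general controller against the disturbance $-d^*p_j$ on $[jh,(j+1)h)$, extending a solution one interval at a time. Round $z(jh)$ to a nearest net point $w_j$.

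Integrating (1) gives (7) and (8), and Lemma 1 gives (9). The point $w_{j+1}$ depends only on $p_0,\dots,p_j$. This is therefore a winning strategy in the game where one player chooses directions and the other must answer with net points satisfying (7)–(9).

Conditions (7) and (8) involve only consecutive letters, and (9) is $\omega$-regular. Proposition 1 provides the automaton. ∎

### 4.3 Controller Synthesis

**Theorem 1.** *Let $n\ge1$ and let Assumptions 1 and 2 hold. In every instance of Problem 1, a controller with $2n$ states achieves margin $\bar\delta$ at level $\bar d$.*

*Proof.* Parameters are chosen in the following order: the step $h$ and its automaton, the sheets, the tolerance $\gamma$, and the period $\Delta$. Let $\mathcal Z$ be a closed ball containing all points within distance $2$ of $\mathcal X$. Fix a small $h$ and the automaton of Lemma 6.

**Choice of sheets.** For each pair $(q,p)$, choose two distinct *levels* $c$ that satisfy (5) for $w=w(q)$ and have $|c|\ge\varepsilon/4$. There is $g>0$ with the following property.

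> $(\ast)$ Consider a continuous path in $\mathcal Z$ along which $v$ changes by at least $\varepsilon h^3/8$. For any $q$ and any basis $p^1,\dots,p^n$ from $\mathcal P$, one of the $2n$ functions $E_{p^i,c}$, with $c$ a level of $(q,p^i)$, has oscillation at least $g$ along the path.

Indeed, there are finitely many bases, so some $p^i\cdot v$ changes by at least a fixed $g_1>0$. Its square then has oscillation at least $g_1^2/4$. For the two levels $c,c'$, the difference $E_{p^i,c}-E_{p^i,c'}$ is a nonzero multiple of this square. Only finitely many multiples occur, which proves $(\ast)$.

A *mode* is a tuple $\mu=(q,p,c,\theta,b)$, where:

- $q$ is an automaton state, $p\in\mathcal P$, and $c$ is a level of $(q,p)$;
- $\theta\in h^2\mathbb Z$ is within $h^2$ of the interval $T_{p,c}(\mathcal Z)$;
- $b$ belongs to a finite set of offsets, chosen separately for each $(q,p,c,\theta)$, that meets every subinterval of $E_{p,c}(\mathcal Z)$ of length $g$.

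We add one initial mode $\mu_0$. It has $q=q_0$, any $p$ and level $c$, a grid value $\theta$ nearest to $T_{p,c}(z_0)$, and $b=E_{p,c}(z_0)$. The sheet of a mode is

$$\Sigma_\mu=\{z\in\mathcal Z:E_{p,c}(z)=b\}.$$

The offsets can be chosen so that **no point lies on the sheets of more than $2n$ modes**. If $2n+1$ sheets meet, their vector of offsets lies in the image of a smooth map $\mathbb R^{2n}\to\mathbb R^{2n+1}$, which is a null set. If one of them is the fixed sheet $\Sigma_{\mu_0}$, the other $2n$ offsets lie in a smooth image of a $(2n-1)$-dimensional manifold, again a null set. It therefore suffices to start from offset grids of spacing $g/2$ and perturb all offsets except that of $\mu_0$ slightly, independently and generically.

Lemma 3 now provides $\beta$, $\mathrm{enc}$ and $\mathrm{dec}$ with $m=2n$. Put $\gamma=\min\{h^3/4,\beta/2\}$. Take $\Delta$ small enough for Lemma 5 to hold in every mode; it will be decreased finitely many more times.

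**The switching rule.** We first let the controller store its mode explicitly. A mode $(q,p,c,\theta,b)$ is *available* at a measurement $\hat z$ if, with $\hat e=e(w(q)-\hat z)$,

$$|E_{p,c}(\hat z)-b|\le\sqrt\Delta,\qquad |T_{p,c}(\hat z)-\theta|\le h^2,\qquad \big\|\hat e-\|\hat e\|p\big\|\le\alpha\|\hat e\|+h . \tag{10}$$

The mode $\mu_0$ is available at time $0$. At each sampling instant, a controller in mode $(q,p,c,\theta,b)$ acts as follows.

1. If $T_{p,c}(\hat z)\ge\theta+h$ and some mode with automaton state $q\ast p$ is available, it switches to the first such mode in a fixed ordering.
2. It applies the law of Lemma 5 for the mode it is now in.

Let $t_0=0,t_1,\dots$ be the times at which modes are entered, and let $q_j,p_j$ be their first two entries. Then $q_{j+1}=q_j\ast p_j$. Put $w_j=w(q_j)$ and $\zeta_j=w_j-z(t_j)$. We prove by induction that

$$W(\zeta_j)\le C_0h,\qquad |t_{j+1}-t_j-h|\le3h^2, \tag{11}$$

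with $C_0$ independent of $h$. Initially $\zeta_0=0$.

**Timing analysis.** Suppose $W(\zeta_j)\le C_0h$. During $[t_j,t_j+2h]$, the state is within $O(\sqrt h)\le\varepsilon_0$ of $w_j$. Hence (6) holds on this interval until the next switch. By (6) and (10), the test $T_{p,c}(\hat z)\ge\theta+h$ fails before $t_j+h-2h^2$ and succeeds from

$$t^*=t_j+h+2h^2$$

onward.

Suppose that no switch has occurred by $t^*+h^3$. Put $q'=q_j\ast p_j$. Choose a basis $p^1,\dots,p^n$ from $\mathcal P$ within $\alpha$ of the direction of $e(w(q')-z(t^*))$; any basis will do if this vector is zero. For each $p^i$ and each level $c'$ of $(q',p^i)$, fix a grid value $\theta'$ nearest to $T_{p^i,c'}(z(t^*))$.

The state moves by $O(h^3)$ during $[t^*,t^*+h^3+\Delta]$. Thus all these choices satisfy the second and third conditions of (10) throughout that interval.

By (6), the current $T_{p,c}$ increases by at least $h^3/2$ on $[t^*,t^*+h^3]$, so $v$ changes by at least $\varepsilon h^3/8$. By $(\ast)$, one of the functions $E_{p^i,c'}$ passes through an offset belonging to $(q',p^i,c',\theta')$. At the next sampling instant its measured value is within $O(\Delta)\le\sqrt\Delta$ of that offset. This mode is then available, and a switch occurs. This proves the second part of (11).

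**Tracking analysis.** Let $\omega_j$ be the velocity part of $\zeta_j$. By (6) and the timing estimate,

$$p_j\cdot\big(v(t_{j+1})-v(t_j)\big)=ch+O(h^2).$$

Together with (5), (7) and (8), this gives, for small $h$,

$$p_j\cdot(\omega_{j+1}-\omega_j)\le-2\varepsilon h+O(h^2),\qquad \|\omega_{j+1}-\omega_j\|\le3Ah .$$

Write $e=e(\zeta_j)$. The last condition of (10) yields

$$e\cdot(\omega_{j+1}-\omega_j)\le(-2\varepsilon+3A\alpha)h\|e\|+O(h^2)=-\varepsilon h\|e\|+O(h^2).$$

The position hypothesis of Lemma 2 follows from (1), (7) and the timing estimate. Therefore

$$W(\zeta_{j+1})\le(1-2h)W(\zeta_j)+C'h^2 .$$

The constant $C'$ does not depend on $C_0$, because the state lies in $\mathcal Z$. Taking $C_0=C'/2$ and $h$ small closes the induction.

By (9), (11) and Lemma 1, every trajectory has margin at least $\delta-O(\sqrt h)$. This is at least $\bar\delta$ for small $h$.

**Memory analysis.** Finally, we stop storing the mode. Given $(\hat z,\ell)$, the controller computes $\mu=\mathrm{dec}(\hat z,\ell)$ and applies the switching rule, obtaining a mode $\mu'$ and an input. It stores only $\mathrm{enc}(\mu',\hat z)$. The initial label is $\mathrm{enc}(\mu_0,z_0)$.

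Translating $\chi$ along $p$ changes $E_{p,c}$ at unit rate. Hence (6) and (10) give $\operatorname{dist}(\hat z,\Sigma_{\mu'})\le\beta$. For small $\Delta$, consecutive measurements differ by at most $\beta$. By Lemma 3, every decoding returns the correct mode. The $2n$-state controller therefore produces exactly the trajectories analyzed above. ∎

**Remark 2.** Half of the measurement tolerance can be spent on rounding to a grid. Since the state stays bounded, $K$ can then be taken to be a finite lookup table that still tolerates sensor noise. The complexity of the task appears in the size of this table and in $\Delta$, while the writable memory remains $2n$ states.

### 4.4 Static Feedback

When the input set is sufficiently round, the sheets can be replaced by a single curve. For $n\ge2$, this curve can be made to avoid itself.

**Theorem 2.** *Let $n\ge2$ and let Assumption 1 hold. Suppose that $f(z,u)=f_0(z)+u$ and $\mathcal U=\mathcal U_0\oplus\mathcal B_{d^*}$, with $\mathcal U_0$ compact and convex. In every instance of Problem 1, a one-state controller achieves margin $\bar\delta$ at level $\bar d$.*

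This applies in particular to a ball of inputs of radius at least $d^*$.

*Proof.* **An ultimately periodic plan.** Run the general controller against $d=\Pi(u)-u$, where $\Pi$ is the projection onto $\mathcal U_0$. This disturbance has norm at most $d^*$. We obtain a trajectory of margin at least $\delta$ with $\dot v\in f_0(z)+\mathcal U_0$.

Take a finite $h^3$-net in $\mathcal X$ containing $z_0$. Call an ordered pair of net points an edge if a curve $(r,\dot r)$ joins them in time $h$ with

$$\ddot r-f_0(r,\dot r)\in\mathcal U_0\oplus\mathcal B_\varepsilon .$$

Rounding the trajectory at the times $jh$ gives an infinite path of edges, since a cubic correction to the rounded endpoints changes the left side by $O(h)$. By Lemma 1 and Proposition 1, there is an ultimately periodic path $w$ from $z_0$ with $\varrho_h(\varphi,w,0)\ge\delta-O(\sqrt h)$. Concatenating its edges gives a curve $r$ that is $P$-periodic from time $S$ onward, where $S$ and $P$ are positive multiples of $h$.

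**Removal of self-intersections.** We perturb $r$ so that $\Gamma=(r,\dot r)$ satisfies:

- $\Gamma(0)=z_0$ and $\|\Gamma(jh)-w_j\|\le h$;
- $\ddot r-f_0(\Gamma)\in\mathcal U_0\oplus\mathcal B_{2\varepsilon}$;
- $\dot r(s)\ne0$ for $s>0$, and $\Gamma$ is injective on $[0,S+P)$.

First mollify the periodic part. By convexity, this violates the acceleration constraint by an arbitrarily small amount. The condition $\dot r(s)=0$ has codimension $n>1$, and $\Gamma(s)=\Gamma(s')$ has codimension $2n>2$. By multijet transversality [16], an arbitrarily small smooth perturbation of the cycle avoids both conditions, as well as the point $z_0$.

Next mollify the part on $[0,S]$, and use a small cubic correction to join it to $z_0$ and to the new cycle. Perturb it on $(0,S)$ in the Whitney topology, with the perturbation and its first two derivatives tending to zero at the ends. The same dimension count makes its interior avoid zero velocity, itself, $z_0$, and the cycle.

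**The feedback.** At a measurement $\hat z$, apply an input maximizing $\pi(\hat z)\cdot u$, with $\pi$ as in Section 4.1. The left side of (3) is at least

$$d^*-\bar d-2\varepsilon-L\big(\varepsilon_0+O(\Delta)\big)\ge\varepsilon .$$

By Lemma 4, all trajectories stay within $O(\Delta^{1/4})$ of the compact image of $\Gamma$.

As $\Delta\to0$, any limit of trajectory segments lies in this image and satisfies $\dot\chi=v$. Near a point $\Gamma(s_*)$ with $s_*>0$, the image consists of one or two incoming arcs and one outgoing arc. The function $\dot r(s_*)\cdot\chi$ increases strictly along each arc and along the limit motion. The limit therefore has the form $\Gamma(s(t))$ locally, and differentiating $\dot r(s_*)\cdot r(s(t))$ gives $\dot s=1$.

By the second inequality in (4), a limit of segments starting at time $0$ is away from $z_0$ at every $t>0$. It consequently equals $\Gamma(t)$.

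**Timing.** For $j\ge1$, let $\mathcal S_j$ be a closed disc about $\Gamma(jh)$ in the hyperplane

$$\dot r(jh)\cdot(\chi-r(jh))=0 .$$

Choose a common radius, at most $h$, so small that each disc meets the image of $\Gamma$ only at its center. There are finitely many distinct discs.

Put $t_0=0$. For small $\Delta$, if $j=0$ or $z(t_j)\in\mathcal S_j$, then $z(t_{j+1})\in\mathcal S_{j+1}$ for some $t_{j+1}$ with $|t_{j+1}-t_j-h|\le h^2$. Otherwise, a subsequence of counterexamples would converge to $\Gamma(jh+\cdot)$ for some $j$. This limit crosses $\mathcal S_{j+1}$ transversally at its center at time $h$, so nearby trajectories cross it too, a contradiction.

Lemma 1 now gives margin at least $\delta-O(\sqrt h)\ge\bar\delta$. ∎

## 5 An Example Requiring $n$ States

Let $n\ge2$ and $a=(2,\dots,2)$. Consider

$$\ddot\chi=u+d,\qquad z_0=0,\qquad d^*=1,\qquad \mathcal U=\operatorname{conv}\big([-2,2]^n\cup\{a+\mathfrak e_1,\dots,a+\mathfrak e_n\}\big). \tag{12}$$

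This system satisfies Assumptions 1 and 2, and the assumptions on the dynamics in [1].

For a large integer $D$ and a small rational $\eta>0$, put $t_i=2iD$ and

$$\varphi=\bigwedge_{i=1}^n\Big[\square_{[t_i-1,t_i]}(\|\chi\|\le\eta^4)\ \wedge\ \Diamond_{[t_i,t_i+1]}(\chi_i\ge1-\eta^4)\ \wedge\ \square_{[t_i+D,t_i+D+1]}(\|\chi-3\mathfrak e_i\|\le1)\Big].$$

In round $i$, the robot waits at the origin, sprints along axis $i$, and then visits the $i$-th of $n$ disjoint balls.

**Theorem 3.** *For system (12), with $D$ large and $\eta$ small:*

1. *a general controller keeps the state bounded and achieves a positive margin for $\varphi$ at level $1$;*
2. *no controller with fewer than $n$ states satisfies $\varphi$ at level $\bar d=1-\eta^2/4$, whatever its sampling period, even with exact measurements.*

*Proof.* Constants in this proof depend only on $n$.

**Feasibility.** Since $\mathcal B_2\subset\mathcal U$, Lemma 2 shows that fast sampling tracks any reference starting at the current state with $\|\ddot r\|\le1/2$, to arbitrary accuracy. On $[t_i,t_i+1]$, apply $u=a+\mathfrak e_i$ instead. Then $\ddot\chi_i\ge2$, so $\chi_i(t_i+1)\ge1-\eta^4/2$ if the preceding wait was accurate enough.

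The state after the sprint is bounded. For large $D$, a reference as above brings the robot to rest at $3\mathfrak e_i$ and then at the origin in time for the respective windows. This achieves margin $\eta^4/2$.

For the second claim, suppose that a controller with fewer than $n$ states and period $\Delta$ satisfies $\varphi$ at level $\bar d$. We will drive all $n$ rounds to the same physical state.

**The period is short.** The interval $[t_1-1,t_1]$ contains a subinterval of length $l=\min\{\Delta,1/2\}$ within one sampling period. The disturbances $\pm\bar d\mathfrak e_1$ on this subinterval produce positions $\bar dl^2$ apart. Thus $\bar dl^2\le2\eta^4$, and so $\Delta\le2\eta^2$.

Let $s_i$ be the last sampling instant not after $t_i$. On the undisturbed trajectory, the positions at $s_i-\eta^2$ and $s_i$ have norm at most $\eta^4$. The acceleration is bounded, so $\|z(s_i)\|=O(\eta^2)$.

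**The sprints use almost all the thrust.** Consider $n$ copies of the closed loop. Copy $i$ is undisturbed until $s_i$, and we measure its time from $s_i$. All copies then sample simultaneously. Superscripts denote copies and subscripts denote coordinates.

From time $0$, give copy $i$ the disturbance

$$d^i_i=-(1-\eta^2),\qquad d^i_k=b_{ik}(t)\quad(k\ne i),$$

where the vector $b=(b_{ik})$ will satisfy $\|b\|\le\eta$. This is admissible because $(1-\eta^2)^2+\eta^2\le\bar d^{\,2}$.

Put $\lambda_i=3-u^i_i\ge0$. Checking the points that generate $\mathcal U$ and using convexity gives

$$|u^i_k-2|\le4\lambda_i\qquad(k\ne i). \tag{13}$$

We have $\ddot\chi^i_i=2+\eta^2-\lambda_i$, and the sprint must be completed at some time $T\le1+\Delta$. Hence

$$1-\eta^4\le O(\eta^2)+T^2-\int_0^T(T-t)\lambda_i\,dt .$$

It follows that $T\ge3/4$ and $\int_0^{1/2}\lambda_i\,dt=O(\eta^2)$.

Define $y_{ik}=\chi^i_k-\chi^k_k$ for $i\ne k$. All copies are in the same state exactly when $y=\dot y=0$. Moreover,

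$$\ddot y=g+b,\qquad g_{ik}=(u^i_k-2)+\lambda_k-\eta^2 .$$

The vector $g$ is constant on each sampling period and is determined at its start. By (13), for every admissible $b$,

$$\int_0^{1/2}\|g\|\,dt=O(\eta^2). \tag{14}$$

The disturbance thus has authority $\eta$ over $y$, while the controller has a total budget of order $\eta^2$ with which to resist.

**Merging the copies.** We use a moving deadline $\tau$, a variant of Korobov's controllability function [17]. Call a period *quiet* if $\|g\|\le\eta/2$. Put $G=0$ on quiet periods and $G=g$ on the others. While $\tau>0$, set

$$\tau(0)=\frac14,\qquad \dot\tau=-1+\frac{12\|G\|}{\eta},\qquad \xi=\frac y{\tau^2},\qquad \omega=\frac{\dot y}\tau,$$

$$b=-3(2\xi+\omega)-(g-G).$$

With $k=12\|G\|/\eta$, we obtain

$$\tau\dot\xi=2\xi+\omega-2k\xi,\qquad \tau\dot\omega=-6\xi-2\omega-k\omega+G .$$

For $Q=\|2\xi+\omega\|^2+2\|\xi\|^2$, the terms not involving $k$ or $G$ cancel, and

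$$\tau\dot Q=-k\big(24\|\xi\|^2+12\,\xi\cdot\omega+2\|\omega\|^2\big)+2(2\xi+\omega)\cdot G\le-kQ+2\sqrt Q\,\|G\| .$$

The inequality holds because the quadratic form in parentheses equals $Q+\|4\xi+\omega\|^2+2\|\xi\|^2$. Therefore $\dot Q\le0$ whenever $\sqrt Q\ge\eta/6$. Initially $\sqrt Q=O(\eta^2)$, so $\sqrt Q\le\eta/6$ throughout. In particular, $\|b\|\le\eta/2+\eta/2=\eta$.

If $\tau$ were still positive at time $1/2$, then (14) would give $0<\tau(1/2)\le-1/4+O(\eta)$. This is impossible for small $\eta$. Hence $\tau$ reaches zero, and at that time $y=\dot y=0$.

This happens in a quiet period, since $\dot\tau>0$ in all others. Use $b=-g$ for the rest of that period. At its end, all $n$ copies are in the same physical state at a sampling instant.

Two copies $i\ne j$ then hold the same label. Continue both with zero disturbance. Their trajectories coincide from then on. Yet at time $D+1/2$ they must lie in the disjoint balls about $3\mathfrak e_i$ and $3\mathfrak e_j$, a contradiction. ∎

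**Remark 3.** No continuous static feedback $\kappa:\mathbb R^{2n}\to\mathcal U$ satisfies this task at level $1$ either. The task has a finite horizon, on which the reachable states are bounded. By uniform continuity, fast sampling of $\kappa$ would add an input error smaller than $1-\bar d$. The sampled law would then be a one-state controller at level $\bar d$, contradicting Theorem 3.

## 6 Conclusions and Future Research

For robots whose acceleration range matches the disturbance range in every direction, the memory needed for MITL control is bounded in terms of the dimension alone. Up to arbitrarily small losses, $2n$ states match any general controller that keeps the state bounded and achieves a positive margin. Some robots need $n$ states. For $n\ge2$ and additive inputs from a sufficiently round set, static sampled feedback is enough.

Three questions remain open: the exact worst-case number between $n$ and $2n$, the number needed for the box-shaped input set in the example of [1], and the best sampling period attainable with a fixed number of states.
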